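# Weak Byzantine Agreement Under Differing Beliefs Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a simplicial belief model every agent has her own subcomplex of possibilities. We study what this freedom does to the problem of reaching agreement when some agents lie. Our agents run deterministic protocols on a complete synchronous network, without signatures. Each believes that at least one of her *quorums* consists of honest agents. Weak agreement requires the honest agents whose beliefs are true to decide the same bit, which must be the common input when nobody lies and all inputs coincide. We characterize the systems of beliefs under which this is possible. When all agents have the same beliefs, the characterization is a condition on three sets. When beliefs may differ and the number of agents is unrestricted, we prove that solvability is undecidable. This holds even if each agent has at most two quorums and any two quorums intersect. Moreover, no computable function of the number of agents bounds the rounds needed in the solvable cases.

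## 1 Introduction

Simplicial semantics came to epistemic logic from distributed computing, where complexes are used to determine what communicating agents can achieve [6, 11]. Bjorndahl and Sink [2] extend this semantics to belief by giving each agent her own subcomplex. They show that one subcomplex is not enough, since agents who share it cannot regard one another as mistaken. This paper determines how the step from one subcomplex to many affects the possibility of agreement.

We first recall the problem informally. Each of $n$ agents holds a bit. They exchange messages in rounds, and some of them lie. The honest agents must end by deciding the same bit. To exclude a decision fixed in advance, we ask that they decide $v$ when nobody lies and everyone starts with $v$. This is Lamport's *weak* form of Byzantine agreement [15]. The stronger form, *consensus*, requires the decision $v$ whenever all honest agents start with $v$. If $n\ge 3$ and at most $t$ agents lie, each problem has a deterministic solution without signatures exactly when $n>3t$ [7, 15, 16].

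The assumption that at most $t$ agents lie is a belief that all the agents share. Suppose instead that each agent has her own list of sets, called quorums, and believes that some set on her list contains no liar. This is the standard model of *asymmetric trust* [3, 5]. Some honest agents may now be mistaken, so agreement is required only of the *wise* agents: those who are honest and whose belief is true.

Consensus in this model is governed by a simple intersection condition, and one might expect the same of weak agreement. Our main result shows that no computable condition exists.

> *No algorithm decides, given a finite set of agents and their quorums, whether weak agreement has a deterministic protocol on the complete synchronous network without signatures.*

The task, the network and the rules of communication are all fixed here. The input says only who the agents are and whom they trust.

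The proof starts with an exact criterion for solvability. Consider a chain of hypotheses about who is honest, in which consecutive hypotheses have a wise agent in common. Such a chain can be folded into a network containing several copies of each agent. We show that weak agreement is solvable exactly when these networks have bounded size.

There are two obstacles to encoding computation in this criterion. First, a chain can begin anywhere, so we cannot make it start from the initial configuration of a machine. We therefore use Hooper's immortality problem [13] in place of the halting problem. Second, any two agents can be wise together, so a chain can jump from any quorum to any other. We design the quorums so that jumps give no advantage.

Undecidability is already known for distributed problems in which the task is part of the input [4, 10, 12]. The covering networks we use are due to Fischer, Lynch and Merritt [7], and their use to build protocols appears in [4]. Section 6 compares these results with ours.

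Section 2 defines the models and the problem, and Section 3 proves the criterion. Section 4 establishes a self-contained undecidability result about walks in graphs. Section 5 transfers it to quorums and proves the main theorem. Section 6 discusses related and future work.

## 2 Beliefs About Honesty

Let $Ag$ be a finite set of at least two agents, each with an input bit. In each round every agent sends a message to every other agent. Messages arrive within the round, and the recipient knows who sent them. An agent's **history** consists of her input and the messages she has received.

A **protocol** specifies, as a function of each agent's history, the messages she sends and whether she makes an irrevocable **decision** in $\{0,1\}$. In a **run**, the agents in some fixed set $H\subseteq Ag$ are **honest** and follow the protocol. The others send arbitrary messages.

A **belief profile** assigns to each agent $a$ a nonempty family $\mathcal Q_a$ of subsets of $Ag$, her **quorums**. The protocol may depend on the whole profile. The agents who are **wise** at $H$ are
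$$W(H)=\{a\in H : Q\subseteq H\text{ for some }Q\in\mathcal Q_a\}.$$

These data give a model of the kind introduced in [2]. Let $S$ have one facet for each run of $r$ rounds. The node of an honest agent records her history, and the node of a liar records the entire run, so different runs give different facets. Let $S_a$ be generated by the facets whose honest set contains a quorum of $a$. Then $B_a\varphi$ holds at a facet when $\varphi$ holds at all facets of $S_a$ with the same $a$-colored node.

An honest agent is wise exactly at the facets of $S_a$, which are those where $B_a\varphi\to\varphi$ holds under every valuation. Unlike [2], we allow nodes of $a$ that lie outside $S_a$, since messages can refute her belief. Nothing is required of her decision at such nodes.

A protocol solves **weak agreement** if:

1. in every run, all wise agents eventually decide, and they decide the same bit;
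2. if all agents are honest and have input $v$, they decide $v$.

It solves **consensus** if, in addition, the wise agents decide $v$ whenever all honest agents have input $v$.

The particular form of the second condition is immaterial.

**Proposition 1.** *Let $f:\{0,1\}^{Ag}\to\{0,1\}$ be nonconstant. Weak agreement is solvable if and only if some protocol satisfies condition 1 and decides the value of $f$ on the inputs whenever all agents are honest.*

*Proof.* Given a protocol for weak agreement, let the agents first exchange inputs, reading malformed messages as $0$. Each applies $f$ to the resulting vector and uses the value as her new input. Conversely, choose $x^0,x^1$ with $f(x^v)=v$, and let an agent $a$ with input $v$ run the given protocol on $x^v_a$. ∎

Thus weak agreement asks whether the wise agents can agree on anything at all that depends on the inputs in the absence of lies.

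## 3 Connection to Covering Networks

A **chain** is a sequence $c=(H_0,\dots,H_m)$ of subsets of $Ag$, each with a wise agent, such that $W(H_{t-1})\cap W(H_t)\ne\emptyset$ for $1\le t\le m$. Its **link relation** $\sim$ is the least reflexive, symmetric relation on the positions $0,\dots,m$ that relates consecutive positions and satisfies
$$s\sim t\sim u\ \text{ and }\ H_s\cap H_t\cap H_u\ne\emptyset\quad\Longrightarrow\quad s\sim u. \tag{1}$$
Linked positions always carry intersecting sets. The chain is **taut** if any two linked positions with a common wise agent are equal or consecutive.

The **fold** $F(c)$ is the following graph. Take the pairs $(t,a)$ with $a\in H_t$, and identify $(s,a)$ with $(t,a)$ when $s\sim t$. By (1), this is an equivalence relation. The class $[t,a]$ is a node of color $a$, and for each $t$ the nodes $[t,a]$ are pairwise adjacent. A node is **wise** if it has the form $[t,a]$ with $a\in W(H_t)$.

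The fold is connected. Each node has at most one neighbor of each color, since two of these cliques that share a node agree on all their common colors.

For example, let three agents $a,b,c$ each believe that at most one of them lies. The chain
$$\{a,b\},\{b,c\},\{c,a\},\{a,b\},\dots$$
is taut however long it is continued, and its fold is a path.

**Proposition 2.** *Folds have bounded size if and only if taut chains have bounded length.*

*Proof.* In a taut chain, wise nodes chosen at different even positions are distinct. So long taut chains have large folds.

Conversely, let $s,t$ be positions of any chain. Take a shortest sequence $s=t_0,\dots,t_k=t$ in which consecutive terms are linked and have a common wise agent. Then $H_{t_0},\dots,H_{t_k}$ is a chain. If $i$ and $j$ are linked in it, then $t_i\sim t_j$, by induction on applications of (1). Minimality therefore makes this chain taut, so $k$ is bounded. Hence folds have bounded diameter. Their degrees are less than $|Ag|$, so they have bounded size. ∎

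A **covering network** is a graph colored by $Ag$ in which each node has no neighbor of its own color and exactly one of every other color. Given an input at each node, we can execute a protocol on such a network, with each node acting as the agent of its color.

A clique with color set $H$ then behaves exactly as in a run with honest set $H$. In that run, a liar $b$ sends each member what that member's $b$-colored neighbor sends. Call the members with colors in $W(H)$ the wise nodes of the clique. Under a protocol satisfying condition 1, they all decide the same bit. This is the observation of [7].

Every fold extends to a covering network by repeatedly attaching a new leaf wherever a color is missing. This does not change distances within the fold. Under a protocol satisfying condition 1, all wise nodes of the fold decide the same bit, because consecutive cliques share a node that is wise in both.

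**Proposition 3.** *If weak agreement is solvable, then folds have bounded size.*

*Proof.* Choose $r$ so that all agents decide within $r$ rounds in the two runs of condition 2. Suppose that folds have unbounded size. Every node of a fold is within distance one of a wise node, so some fold has wise nodes $y,z$ at distance greater than $2r$.

Extend this fold to a covering network. Give input $0$ to the nodes within distance $r$ of $y$, and input $1$ to the rest. A node's history after $r$ rounds depends only on inputs within distance $r$. Thus $y$ decides $0$ and $z$ decides $1$, a contradiction. ∎

For the converse we use a protocol under which every lie can be read as a true report about a covering network (compare [4]).

A **route** from $a$ is a sequence $(p_0,\dots,p_k)$ of agents with $p_0=a$, in which each term differs from the preceding two. A **view** of color $a$ is a function from these routes to $\{0,1\}$. Let $X$ be the disjoint union, over all colors, of the spaces of views with the product topology. It is compact and metrizable, and has a countable base of clopen sets.

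For a view $x$ of color $a$ and an agent $b\ne a$, define a view $\tau_bx$ of color $b$ by
$$(\tau_bx)(b,p_1,\dots,p_k)=\begin{cases}x(p_1,\dots,p_k)&\text{if }k\ge1\text{ and }p_1=a,\\ x(a,b,p_1,\dots,p_k)&\text{otherwise.}\end{cases}$$
These maps are continuous, and $\tau_a\tau_bx=x$. Joining each $x$ to the views $\tau_bx$ therefore makes $X$ a covering network. We give the node $x$ the input $x(a)$.

In the **relay protocol**, agent $a$ builds a view $x_a$, starting with her input as $x_a(a)$. In round $k$, for each route $(a,b,p_2,\dots,p_k)$, agent $b$ sends her the bit $x_b(b,p_2,\dots,p_k)$. She records it as the value of that route, reading a missing or malformed bit as $0$.

If $a$ and $b$ are both honest, then $x_b=\tau_bx_a$. So in every run the views of the honest agents form a clique of $X$.

Let $E$ be the least equivalence relation on $X$ that relates the wise nodes of each clique. A decision rule must be constant on $E$-classes and depend on only finitely many routes. The next lemma supplies such rules.

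Its proof uses the countable sum theorem: a separable metrizable space that is a countable union of closed zero-dimensional subspaces is zero-dimensional [14, Theorem II 2]. Here zero-dimensional means having a base of clopen sets.

**Lemma 4.** *Suppose $E=E_1\cup\dots\cup E_m$, where each $E_i$ is closed in $X^2$ and is the graph of a partial function. Let $U_0,U_1\subseteq X$ be closed, with no point of $U_0$ related to a point of $U_1$. Then some clopen union of $E$-classes contains $U_1$ and misses $U_0$.*

*Proof.* Since $E$ is closed, $X/E$ is compact and metrizable. For $J\subseteq\{1,\dots,m\}$, let $X_J$ be the set of $x$ such that $(x,x)\in E_i$ exactly when $i\in J$. This is the intersection of a closed set and an open set, so it is a countable union of compact sets.

Each $x\in X_J$ has a basic clopen neighborhood $O$ such that $O^2$ misses every $E_i$ with $i\notin J$. If $y,z\in O\cap X_J$ are related, then $(y,z)\in E_i$ for some $i\in J$. Also $(y,y)\in E_i$, so $y=z$.

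It follows that $X$ is a countable union of compact sets on each of which the quotient map is injective, and hence an embedding. By the sum theorem, $X/E$ is zero-dimensional. The images of $U_0$ and $U_1$ are disjoint and compact, so a clopen set separates them. Take its preimage. ∎

**Proposition 5.** *Suppose folds have bounded size, and let $U_0,U_1$ be as in Lemma 4. Then the relay protocol has a decision rule, applied after a fixed number of rounds, under which the wise agents agree and every view in $U_v$ yields the decision $v$.*

*Proof.* Consider a sequence of cliques of $X$ in which consecutive cliques share a node that is wise in both. Their color sets form a chain $c$. Cliques that share a node agree on all common colors, so the relation of sharing a node satisfies (1). The sequence therefore comes from a color-preserving graph homomorphism $h:F(c)\to X$. Conversely, each such homomorphism gives such a sequence.

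Thus $E$ is the union of the diagonal and the sets
$$\{(h(y),h(z)) : h:F(c)\to X\},$$
where $y,z$ are wise nodes of a fold. Each of these sets is closed, since the homomorphisms form a closed subset of the compact space $X^{F(c)}$. Each is the graph of a partial function, since $F(c)$ is connected and so $h(y)$ determines $h$. There are finitely many such sets, because folds have bounded size.

Lemma 4 now gives a clopen set. Membership in it depends on finitely many routes, so it can be tested after a fixed number of rounds. An agent decides $1$ exactly when her view belongs to it. ∎

The views that are constantly $v$ form a connected component of the graph $X$. We may take them as $U_v$, which gives the criterion.

**Theorem 6.** *For every belief profile, the following are equivalent:*

1. *weak agreement is solvable;*
2. *it is solvable in a bounded number of rounds;*
3. *folds have bounded size;*
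4. *taut chains have bounded length.*

Before turning to undecidability, we recover the familiar conditions for comparison.

**Corollary 7.**

*(a) If all agents have the same quorums, weak agreement is unsolvable exactly when there are three sets, each containing a quorum, that meet pairwise and have empty common intersection.*

*(b) For any profile, consensus is solvable exactly when every chain $H_0,H_1,H_2$ has nonempty intersection.*

*Proof.* (a) Here $W(H)=H$ whenever $H$ contains a quorum. Repeating three such sets gives arbitrarily long taut chains. Conversely, a taut chain beginning $H_0,H_1,H_2,H_3$ has
$$H_0\cap H_1\cap H_2=H_1\cap H_2\cap H_3=\emptyset.$$
Choose $a\in H_2\cap H_3$ and take the sets $H_0\cup\{a\},H_1,H_2$.

(b) If the intersection is empty, the first and last cliques of the fold are disjoint. Giving them inputs $0$ and $1$ refutes consensus.

Suppose the condition holds. For a chain with $m\ge2$, the sequence $H_0,\ H_1\cup H_{m-1},\ H_m$ is also a chain. So $H_0\cap H_m$ meets $H_1$ or $H_{m-1}$. By induction on $m$, all positions of every chain are linked. Hence folds have at most $|Ag|$ nodes, and their first and last cliques intersect. Apply Proposition 5, with $U_v$ the closed set of wise nodes of cliques whose inputs all equal $v$. ∎

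## 4 Templates

This section concerns only words and graphs. A **template** is a finite simple graph $G$ without isolated vertices, together with a set $\mathcal T$ of three-element sets of vertices.

The link relation of a walk $v_0,\dots,v_m$ is the least reflexive, symmetric relation on its positions that relates consecutive positions and satisfies
$$s\sim t\sim u\ \text{ and }\ \{v_s,v_t,v_u\}\text{ is in }\mathcal T\text{ or has at most two elements}\quad\Longrightarrow\quad s\sim u.\tag{2}$$
The walk is **free** if no two distinct linked positions carry the same vertex. Subwalks and reversals of free walks are free, and a free walk never backtracks. We will show that it is undecidable whether a template has arbitrarily long free walks.

Hooper's theorem [13] states that no algorithm decides whether a Turing machine has a configuration from which it never halts. A configuration may have any state and any contents on the infinite tape. By compactness, such a configuration exists exactly when the machine has arbitrarily long finite computations.

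We first restate this in terms of words. By a **grammar** we mean a finite set of context-free rules of the forms $T\to RR'$ and $A\to\alpha$, together with a set of **forbidden pairs** of nonterminals. We require a rule of the second form for every letter $\alpha$.

A word is **clean** if it has no factor in $L(R)L(R')$ for any forbidden pair $(R,R')$. A language is **bifix** if none of its words is a proper prefix or suffix of another. A grammar is bifix if the language of every nonterminal is bifix.

**Lemma 8.** *From a Turing machine one can compute a bifix grammar that has arbitrarily long clean words exactly when the machine has arbitrarily long computations.*

*Proof.* A letter is an instruction of the machine together with a *mark* in $\{0,1\}$. Its *direction* is the move of the head, $+1$ or $-1$.

An *excursion* is a nonempty word whose directions sum to zero and which has no shorter nonempty prefix with this property. The excursions form a bifix language. Each takes its direction and mark from its first letter. An excursion of direction $d$ factors uniquely as $\alpha e_1\cdots e_k\beta$, where $\beta$ has direction $-d$ and the $e_i$ are excursions of direction $d$.

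For each direction $d$ take the rules
$$M_d\to\mathbf{01}\mid\mathbf0M_d\mathbf1,\qquad D_\alpha\to\alpha\beta\mid\alpha\mathbf0\beta\mid\alpha M_d\beta\mid\alpha\mathbf0M_d\beta.$$
Here $\alpha$ ranges over letters of direction $d$, and $\beta$ over letters of direction $-d$. Each occurrence of $\mathbf 0$ or $\mathbf 1$ ranges over the nonterminals $D_\gamma$ for which $\gamma$ has direction $d$ and that mark.

The words of $D_\alpha$ are excursions. Those of $M_d$ are products of excursions with marks $0^j1^j$, where $j\ge1$. So all these languages are bifix.

We forbid the words generated by the following strings:

1. $\alpha\beta$, for any letters such that $\beta$ does not start in the state that $\alpha$ enters;
2. $D_\alpha\beta$, for any letters such that $\beta$ does not read the symbol that $\alpha$ writes;
3. $\mathbf{10}$, $\alpha\mathbf1$, $\alpha M_d\mathbf1$, $\mathbf{00}\beta$ and $\mathbf{00}M_d\beta$, with the conventions used in the rules.

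To obtain binary rules and forbidden pairs, add a nonterminal for each letter and for each initial segment of a right-hand side or forbidden string. Products of bifix languages are bifix, so the grammar remains bifix.

Suppose a word is clean. We claim that each excursion $\alpha e_1\cdots e_k\beta$ occurring in it belongs to $L(D_\alpha)$. By induction on length, the corresponding claim holds for the $e_i$. Since $\mathbf{10}$ is forbidden, their marks read $0^i1^j$. The other strings in item 3 exclude $j>i$ and $i>j+1$, so one of the rules for $D_\alpha$ applies.

Item 2 now ensures that whenever the head returns to a cell, it reads the symbol last written there. Together with item 1, this makes the word a computation from some configuration.

Conversely, take a computation. A *row* is a maximal sequence of adjacent excursions of one direction $d$. Every excursion lies in exactly one row. Call a row *opened* if it is immediately preceded by a letter of direction $d$, and *closed* if it is immediately followed by a letter of direction $-d$. Mark a row of $k$ excursions with:

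- $0^{\lceil k/2\rceil}1^{\lfloor k/2\rfloor}$ if it is opened and closed;
- $1^k$ if it is closed but not opened;
- $0^k$ if it is not closed.

Mark all remaining letters $0$. No row contains $10$. For $j\ge0$, no opened row begins with $0^j1^{j+1}$, and no closed row ends with $0^{j+2}1^j$. This excludes item 3. Items 1 and 2 do not occur in a computation. ∎

We now build a template from a bifix grammar. A walk will spell a word, and its links will record which factors are derivable. The difficulty is that rule (2) is symmetric: any two sides of a triple produce the third. To prevent false inferences, each letter will declare which rules apply at it. An omitted declaration will raise an alarm.

Add a nonterminal $Z$, the alarm, which generates no words. A **label** is a letter together with a set $\Lambda$ of ordered triples of nonterminals that contains:

- $(T,R,R')$ or $(Z,R,R')$, for each rule $T\to RR'$;
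- $(Z,R,R')$, for each forbidden pair $(R,R')$;
- $(Z,Z,A)$, for each nonterminal $A$.

Take two **ports** $U^+,U^-$ for each nonterminal $U$, and three ports $\rho_1,\rho_2,\rho_3$ for each ordered triple $\rho=(T,R,R')$ of nonterminals. The pair $(U^+,U^-)$ **stands for** $U$. In addition,
$$\begin{array}{lll}(\rho_1,R^-),&(\rho_1,\rho_2)&\text{stand for }R,\\ (R'^+,\rho_3),&(\rho_2,\rho_3)&\text{stand for }R',\\ (\rho_1,T^-),&(\rho_1,\rho_3)&\text{stand for }T.\end{array}$$
Two ports are **coupled** if, in some order, they stand for a nonterminal. The order and the nonterminal are then unique.

Each row of the display can be reached from the corresponding pair $(U^+,U^-)$ and then traversed by replacing one port at a time. In every replacement, the old and new ports are not coupled.

The graph $G$ has three **junctions** $J_0,J_1,J_2$, indexed modulo $3$. For each $i$ and each label it has a separate path from $J_i$ to $J_{i+1}$, called a **track**. The interior of a track $\kappa$ has a vertex $(\kappa,p)$ for every port $p$, with an extra vertex between successive ports.

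The set $\mathcal T$ consists of the following triples:

- **(T1)** any three vertices of one track, junctions included, no two of which are coupled ports;
- **(T2)** $\{(\kappa,A^+),J,(\kappa',A^-)\}$, where $\kappa$ ends at $J$, $\kappa'$ begins at $J$, and $A\to\alpha$ is a rule for the letter $\alpha$ of $\kappa$;
- **(T3)** $\{(\kappa,p),(\kappa,p'),(\kappa',q)\}$, where $p,p'$ are distinct and not coupled, and either $(p,q),(p',q)$ stand for the same nonterminal or $(q,p),(q,p')$ do;
- **(T4)** $\{(\kappa,\rho_1),(\kappa',\rho_2),(\kappa'',\rho_3)\}$, where $\rho$ belongs to the label of $\kappa$.

A **forward walk** traverses tracks $\kappa_0,\dots,\kappa_N$, each from beginning to end. Call the $i$th traversal, including both ends, **block** $i$. Write $(i,p)$ for the position of port $p$ in this block and $(\alpha_i,\Lambda_i)$ for its label. Write $U(i,j)$ when $i<j\le N$ and $\alpha_i\cdots\alpha_{j-1}\in L(U)$.

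**Proposition 9.** *If clean words have bounded length, then free walks have bounded length.*

*Proof.* Apart from its two ends, a free walk consists of complete traversals of tracks. By induction along a traversal, (T1) links its first position to all its other positions. Another application links any two of its positions that are not coupled ports.

In particular, the two ends of each traversal are linked. If successive tracks were traversed in opposite senses, their common position would be linked to two occurrences of one junction. By (2), this contradicts freeness. So, after reversal if necessary, it suffices to bound free forward walks.

Say that $U$ is *recorded* at $(i,j)$, for $i<j$, if $(i,U^+)\sim(j,U^-)$. By (T3), this is equivalent to $(i,p)\sim(j,q)$ for any pair $(p,q)$ standing for $U$. We have two ways to obtain records:

- By (T2), a rule $A\to\alpha_i$ records $A$ at $(i,i+1)$, provided $i<N$.
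- By (T4), records of $R$ at $(i,j)$ and $R'$ at $(j,k)$ give a record of $T$ at $(i,k)$ whenever $(T,R,R')\in\Lambda_i$.

Suppose no word of length $\ell$ is clean, and let $N\ge\ell$. We claim that $Z$ is recorded at some $(i,j)$ with $j\le\ell$. If not, induction on derivations and the first condition on labels show that every true $U(i,j)$ with $j\le\ell$ is recorded. A forbidden factor of $\alpha_0\cdots\alpha_{\ell-1}$ then records $Z$, by the second condition. This proves the claim.

By the third condition, $Z$ is recorded at $(i,k)$ for all $k$ with $\ell\le k\le N$. The positions $(k,Z^-)$ are therefore all linked to $(i,Z^+)$. Freeness forces them to carry different vertices, so $N-\ell$ is less than the number of tracks. ∎

**Proposition 10.** *If there are arbitrarily long clean words, then there are arbitrarily long free walks.*

*Proof.* Let $\alpha_0\cdots\alpha_N$ be clean. Say that $(R,R')$ *occurs at* $i$ if $R(i,j)$ and $R'(j,k)$ for some $j,k$. Let $\Lambda_i$ consist of:

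- the triples $(T,R,R')$ such that $T\to RR'$ is a rule and $(R,R')$ occurs at $i$;
- the triples $(Z,R,R')$ such that $(R,R')$ does not occur at $i$.

These define labels, because the word is clean and $Z$ generates nothing. Take a forward walk with these labels.

Define a reflexive, symmetric relation $\approx$ on its positions. Two positions in a common block are related unless they are coupled ports. In addition, $(i,p)\approx(j,q)$ when $(p,q)$ stands for $U$ and $U(i,j)$ holds. Consecutive positions are related.

Each position is related to at most one position carrying any given vertex. For a junction, this holds because its adjacent blocks together repeat no vertex. For any other position, its own block repeats no vertex, and the bifix property allows at most one partner for each coupled port.

It therefore suffices to show that $\approx$ satisfies (2). It will then contain the link relation, and the walk will be free.

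If at most two vertices are involved in (2), the uniqueness just noted makes two of the three positions equal, and there is nothing to prove. We check the four kinds of triple.

*(T1).* Suppose $s\approx t\approx u$ carry such a triple from the track $\kappa$. At least one of them carries an interior vertex, so $t$ lies in a block with track $\kappa$. That block has positions related to $t$ carrying the other two vertices. By uniqueness they are $s$ and $u$, so $s\approx u$.

*(T2).* Let the positions be $(i,A^+)$, $t$ and $(j,A^-)$. The three possible relations say that $t$ ends block $i$, that $t$ begins block $j$, and that $A(i,j)$. Since $\alpha_i\in L(A)$ and $L(A)$ is bifix, the last is equivalent to $j=i+1$. Any two imply the third.

*(T3).* Let the positions be $(i,p)$, $(i',p')$ and $(j,q)$. The three relations say $i=i'$, $U(i,j)$ and $U(i',j)$, or else $i=i'$, $U(j,i)$ and $U(j,i')$. Any two imply the third, since $L(U)$ is bifix.

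*(T4).* Let the positions be $(i,\rho_1),(j,\rho_2),(k,\rho_3)$, with $\rho=(T,R,R')\in\Lambda_i$. The three relations say $R(i,j)$, $R'(j,k)$ and $T(i,k)$. If $T=Z$, no two of them hold.

Otherwise $T\to RR'$ is a rule, so the first two imply the third. There are also $j^*,k^*$ with $R(i,j^*)$ and $R'(j^*,k^*)$, and hence $T(i,k^*)$. The third relation forces $k=k^*$. Either of the first two then forces $j=j^*$, which gives the remaining one. ∎

Combining these propositions with Lemma 8 and Hooper's theorem, we obtain the following.

**Theorem 11.** *It is undecidable whether the free walks of a given template have bounded length.*

## 5 Undecidability

It remains to realize a template by beliefs. If $Q$ and $Q'$ are quorums that contain their owners, then $Q,\ Q\cup Q',\ Q'$ is always a chain. So chains cannot be confined to the edges of a graph. We will arrange that every long taut chain nevertheless contains a long free walk.

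**Theorem 12.** *It is undecidable whether weak agreement is solvable for a given belief profile. This remains true when every agent has at most two quorums, every agent belongs to her own quorums, and any two quorums in the profile intersect.*

*Proof.* Let $(G,\mathcal T)$ be a template. A **token** is a vertex or an edge of $G$. Let $K$ be the simplicial complex on the tokens whose faces are:

1. all sets of at most two tokens;
2. the members of $\mathcal T$;
3. the sets $\{v,vw,w\}$, where $vw$ is an edge;
4. the sets $\{e,e',x\}$, where $e,e'$ are distinct edges and $x$ is any third token other than a common endpoint of $e$ and $e'$.

The agents are the nonempty faces of $K$. For a token $x$, let $Q_x$ be the set of faces containing $x$. Thus
$$Q_x\cap Q_y\cap Q_z\ne\emptyset\quad\text{if and only if}\quad\{x,y,z\}\in K.$$
An agent $\{v,e\}$, where $v$ is an endpoint of $e$, has the two quorums $Q_v$ and $Q_e$. Every other agent has the single quorum $Ag$.

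This profile is computable from the template and satisfies the stated restrictions. By Theorems 6 and 11, it suffices to prove the following two claims.

**Claim 1.** *If there are arbitrarily long free walks, then folds have unbounded size.*

Let $v_0,\dots,v_m$ be a free walk with successive edges $e_1,\dots,e_m$. Then
$$Q_{v_0},Q_{e_1},Q_{v_1},\dots,Q_{e_m},Q_{v_m}$$
is a chain. Define a symmetric relation $\approx$ on its positions. Vertex positions are related when they are linked in the walk. An edge position is related only to itself and its two neighbors.

We check that $\approx$ satisfies (1). Suppose $s\approx t\approx u$ are distinct positions whose tokens form a face.

- If $t$ is an edge position, then $s$ and $u$ are consecutive in the walk, so they are related.
- If all three are vertex positions, apply (2).
- If $t$ is a vertex position and the others are edge positions, the two edges are distinct and meet at the vertex of $t$. These tokens do not form a face.
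- Otherwise, by symmetry, only $s$ is an edge position. Let $u'$ be its neighbor other than $t$. By freeness, $t$ and $u$ carry different vertices. So the face is of the third kind, and $u$ and $u'$ carry the same vertex. Both are linked to $t$, so freeness gives $u=u'$. Hence $s\approx u$.

The link relation of the chain is therefore contained in $\approx$. So different positions with the same token give disjoint cliques of the fold. As $m$ grows, some token occurs arbitrarily often. This proves Claim 1.

**Claim 2.** *If free walks have bounded length, then taut chains have bounded length.*

Let $H_0,\dots,H_m$ be taut. A position carrying $Ag$ is linked to every position, by induction along the chain, and shares a wise agent with each. If there is such a position, then $m\le2$. So assume there is none. Every wise agent then has the form $\{v,e\}$, with $v$ an endpoint of $e$.

Say that position $t$ *has* the token $x$ if $Q_x\subseteq H_t$. Every position has a token. Two consecutive positions either share a token, or one has an edge and the other has an endpoint of that edge.

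If $t-1$ and $t$ share a token $x$, they are linked to exactly the same positions. Indeed, any position $s$ has a token $y$, and
$$\emptyset\ne Q_x\cap Q_y\subseteq H_s\cap H_{t-1}\cap H_t.$$

Divide the chain into **clusters**, the maximal intervals in which consecutive positions share a token. The positions in a cluster are pairwise linked, so by tautness each agent is wise at no more than two of them. A cluster therefore has at most $2|Ag|$ positions, and it suffices to bound the number of clusters.

Number the clusters in order, and give each cluster the tokens of its positions. The link relation passes to clusters and has three properties.

- **(a)** Consecutive clusters are linked. One has an edge and the other has an endpoint of that edge.
- **(b)** If $i\sim j\sim k$, and tokens of these three clusters form a face, then $i\sim k$.
- **(c)** Distinct linked clusters have no common token.

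For (c), note that two positions with a common token have a common wise agent, since $G$ has no isolated vertices. If they are linked, tautness makes them equal or consecutive, so they lie in one cluster.

Call a cluster **edged** if it has an edge token. By (a), at least one of any two consecutive clusters is edged. Any three edge tokens form a face, so $\sim$ is transitive on edged clusters.

A **gate** is a cluster $i$, other than the first or last, that is not edged and satisfies $i-1\not\sim i+1$. In an interval without gates, successive edged clusters are linked, and hence all its edged clusters are linked. By (c), such an interval has at most $2g+1$ clusters, where $g$ is the number of edges of $G$. So it suffices to bound the number of gates.

Choose a token $v_i$ of each gate $i$; it is necessarily a vertex. If $e$ is an edge token of $i-1$ and $e'$ is one of $i+1$, then $\{e,v_i,e'\}$ is not a face, by (b). Hence *every edge token of either neighbor of a gate $i$ has $v_i$ as an endpoint.*

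Now let $i<j$ be successive gates. We show that every edge token between them has both $v_i$ and $v_j$ as endpoints.

Suppose a cluster $k$ between them has an edge $f$ that misses $v_j$. Choose edges $e$ of $j-1$ and $e'$ of $j+1$. Both contain $v_j$, so $\{f,e,v_j\}$ and $\{f,v_j,e'\}$ are faces. We have $k\sim j-1$, since both are edged and lie in an interval without gates. Two applications of (b) give $k\sim j$ and then $k\sim j+1$. Transitivity on edged clusters gives $j-1\sim j+1$, which is impossible because $j$ is a gate. The argument for $v_i$ is symmetric.

Next we show that $i\sim j$. For $i\le k<j$, property (a) provides an edge $e$ and an endpoint $w$, one in each of the clusters $k$ and $k+1$. Gates have no edge tokens, so $e$ lies strictly between the gates and contains $v_i$. Thus $\{v_i,w,e\}$ is a face. By (b), $i\sim k$ implies $i\sim k+1$, and induction gives $i\sim j$.

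By (c), $v_i\ne v_j$. Both are endpoints of an edge token of $i+1$, so they are adjacent in $G$.

The chosen vertices of the gates therefore form a walk in $G$, and successive gates are linked. By (b), positions that are linked in this walk correspond to linked gates. By (c), the walk is free. Its length is bounded by hypothesis, which proves Claim 2 and the theorem. ∎

With at most $t<n/3$ liars, $t+1$ rounds suffice for agreement [16]. There is no comparable bound when beliefs differ.

**Corollary 13.** *There is no computable function $R$ such that every profile on $n$ agents for which weak agreement is solvable admits a solution in $R(n)$ rounds. This holds even under the restrictions of Theorem 12.*

*Proof.* We first show that solvability in $r$ rounds is decidable. Suppose a protocol solves weak agreement in $r$ rounds, and execute it on the covering network $X$. By induction on $r$, the history of a node $x$ depends only on its color and its values on routes with at most $r$ steps.

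Use its decision, or $0$ if it has made none, as a decision rule for the relay protocol. The wise nodes of every clique agree, and the constant views receive their own bits. So the relay protocol also solves weak agreement in $r$ rounds.

For given $r$, the relay protocol has finitely many decision rules and finitely many patterns of received bits, so we can check them all. A computable $R$ would therefore decide solvability, contrary to Theorem 12. ∎

## 6 Related and Future Work

Separate belief subcomplexes were introduced by Bjorndahl and Sink [2], who axiomatize their logic of knowledge and belief. Sink [18] develops action models for such complexes and relates them to distributed protocols. Our results address which goals protocols can reach in this setting. For beliefs given by quorums, a shared subcomplex leaves weak agreement with the criterion of Corollary 7(a), while separate subcomplexes make it undecidable.

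Asymmetric trust is due to Damgård, Desmedt, Fitzi and Nielsen [5], and the term "wise" comes from Cachin and Tackmann [3]. When agents belong to their own quorums, the condition in Corollary 7(b) is their $B^3$ condition. Corollary 7(a) is a form of the classical three-set condition [7, 9]. We claim no novelty for either condition. Later work includes consensus for heterogeneous learners using signatures [17], and a classification of tasks by the depth of trust they require [1].

Gafni and Koutsoupias [10] and Herlihy and Rajsbaum [12] prove that asynchronous task solvability is undecidable. The closest result to ours is the recent preprint [4]. It characterizes synchronous Byzantine solvability through covering networks, and proves undecidability for five processes. Our relay protocol rests on the same principle of reading false reports as inputs on a tree.

In each of those results, the computation is encoded in the specification of the task. Theorem 12 concerns one classical task with binary inputs and outputs, and encodes the computation in the beliefs. The number of agents must be unbounded, since there are finitely many profiles on any fixed set of agents. The fold used in our criterion is an instance of Stallings' folding of labeled graphs [19].

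The restriction to deterministic protocols matters. With private channels, randomness and a small probability of error, a weak form of broadcast is achievable against any number of liars [8].

Two questions remain. First, our construction gives some agents two quorums. If each agent has only one, a profile is just a directed graph recording who trusts whom. Theorem 6 applies to these profiles, but we do not know whether its criterion is decidable for them.

Second, we require nothing of an agent whose belief has been refuted. With belief revision as in [18], she could fall back on a weaker hypothesis and receive a weaker guarantee. It would be useful to know which hierarchies of such guarantees are achievable.
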